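# On the Reach of Supportedness-Promoting Transformations of Bounded Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

A sufficiently high power of the objectives renders a finite nondominated set supported, but the transformed values can be enormous. We ask how many of $N$ nondominated points can be guaranteed to become supported under a component-wise increasing transformation that is tailored to the instance but limited to $b$ bits. This means that, on these points, the range of each transformed objective is at most $2^b$ times its smallest step. For $b=C\log_2N$ with a constant $C\ge 8$, the worst-case number is $N$ for two objectives, $\exp((1+o(1))\sqrt{\ln N\ln\ln N})$ for three, and $\exp(\Theta((\ln N\ln\ln N)^{1/3}))$ for four. For any larger fixed number of objectives, its order lies between $\log N$ and $\log^2N$. We prove corresponding bounds for $8\log_2N\le b\le N$. If the components must be convex, some instances admit only $O(b)$ supported points, already for two objectives.

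**Key words:** multiobjective optimization, supportedness, image space transformation, weighted sum scalarization, worst-case bounds

## 1 Introduction

We consider multiobjective problems

$$(MOP)\qquad \min f(x)\quad\text{s.t.}\quad x\in X$$

with $f:X\to\mathbb R^m$ and finitely many nondominated points. Weighted sums find only the supported ones among them. Replacing each $f_i$ by $\varphi_i\circ f_i$ with a strictly increasing function $\varphi_i$ keeps the efficient set and may bring further points within reach.

White [10] showed that for finite problems with positive objectives, $\varphi_i(v)=v^p$ renders all nondominated points supported once $p$ is large. For smooth fronts, Li [6] studied powers, Li and Biswal [7] studied exponentials, and Goh and Yang [5] bounded the exponent. Neussel and Stein [8] proved that the component-wise monotone $C^1$-transformations which never lose a supported point are exactly those with convex components. They also gave conditions under which a large power renders a given point supported, and asked how large the power must be. Their follow-up [9] bounds the exponent needed for approximation.

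These results rely on steep functions from a fixed family. One may hope that a better choice of the $\varphi_i$, made with full knowledge of the instance, achieves a similar effect with moderate numbers. For two objectives it does, since replacing values by ranks puts all nondominated points on a line.

We show that for three or more objectives, polynomially bounded numbers guarantee only $N^{o(1)}$ supported points out of $N$. This holds for all component-wise increasing transformations, whether convex or not. Theorem 2.2 determines the logarithm of the guarantee up to a constant factor for every fixed $m$. With polynomially bounded numbers, the cases $m=2$, $m=3$, $m=4$ and $m\ge5$ have four different growth rates, and for $m=3$ we also obtain the leading constant.

The usual argument with exponentials, which also underlies the hull complex of Bayer and Sturmfels [1], supports a number of points proportional to the number of bits. For $m=3,4$ and polynomially bounded numbers, our transformations support superpolynomially more. We are not aware of earlier upper bounds on this number that cover all transformations.

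Section 2 defines precision and states the main theorem. Section 3 constructs instances with few supported points, including one for convex transformations. Section 4 constructs the transformations that give the lower bounds, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Supportedness and Transformations

Let $[n]=\{1,\dots,n\}$, $\log=\log_2$ and $e=(1,\dots,1)^\top$. For vectors, $\leqq$ and $<$ are meant component-wise, and $y$ *dominates* $y'$ if $y\leqq y'$ and $y\ne y'$. A set is *stable* if none of its points dominates another. Throughout, $Y\subseteq\mathbb R^m$ is finite and stable, and it plays the role of the nondominated set.

Following [8], a *component-wise monotone transformation* (CMT) is a bijection $\Phi(y)=(\varphi_1(y_1),\dots,\varphi_m(y_m))$ between boxes with strictly increasing $\varphi_i$. Strictly increasing data on a finite set extend to an increasing $C^1$-diffeomorphism of $\mathbb R$, so we only specify finitely many values.

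We call $y\in Y$ *$\Phi$-supported with weight $w$* if $w\geqq0$, $w\ne0$ and

$$w^\top\Phi(y)\le w^\top\Phi(y')\qquad\text{for all }y'\in Y.$$

Such a point is also $\Phi$-supported in every subset of $Y$ containing it.

A CMT that preserves the supported points of all sets is a *supportedness respecting transformation* (SRT). By [8, Theorem 3.4], a CMT that is a $C^1$-diffeomorphism between open boxes is an SRT if and only if its components are convex.

### 2.2 Precision

**Definition 2.1.** A CMT $\Phi$ has *precision $b$* on $Y$ if, for each $i$, the largest distance between two of the values $\varphi_i(y_i)$, $y\in Y$, is at most $2^b$ times every nonzero such distance. Let $s(Y,b)$ be the largest number of $\Phi$-supported points of $Y$ over all $\Phi$ of precision $b$, and let

$$s_m(N,b):=\min\{s(Y,b)\mid Y\subseteq\mathbb R^m\text{ stable},\ |Y|=N\}.$$

For example, $\Phi$ has precision $b$ if it maps $Y$ into $\{0,\dots,2^b\}^m$. The number $s(Y,b)$ depends only on the coordinate orders of $Y$, so we may assume $Y\subseteq[N]^m$ when convenient.

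Write $\Delta_i(y,y'):=|\varphi_i(y_i)-\varphi_i(y'_i)|$. Increasing affine changes of the $\varphi_i$ affect neither precision nor supportedness. We can therefore normalize a CMT of precision $b$ so that

$$1\le\Delta_i(y,y')\le2^b\qquad\text{for all }y,y'\in Y\text{ with }y_i\ne y_i'.\tag{2.1}$$

**Theorem 2.2.** *Fix $m\ge2$, let $N$ be sufficiently large, and let $8\log N\le b\le N$. Then, with absolute implied constants,*

*(a) $s_2(N,b)=N$,*

*(b) $\ln s_3(N,b)=\sqrt{2\ln N\,\ln\big(b/\sqrt{\ln N}\big)}+O\big(\sqrt{\ln N}+\ln b\big)$,*

*(c) $\log s_4(N,b)=\Theta\big(\log b+(\log N\log b)^{1/3}\big)$,*

*(d) $\dfrac{b}{2\log(2m)}\le s_m(N,b)\le24(b+1)(\log N+2)$ for $m\ge5$.*

The choice $b=C\log N$ gives the rates in the abstract. The proof is completed in Section 4.4.

## 3 Instances with Few Supported Points

In this section, $\Phi$ is an arbitrary CMT satisfying (2.1) on the set under consideration.

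### 3.1 Hierarchies and Guards

Fix a partition $[m]=I\cup J$ into nonempty sets. Write $y\prec y'$ if $y_i<y_i'$ for all $i\in I$ and $y_j>y_j'$ for all $j\in J$. For sets, $B\prec B'$ means that this holds for all $y\in B$ and $y'\in B'$. Our instances lie in

$$H:=\{y\in\mathbb R^m\mid\max_{i\in I}y_i=-\max_{j\in J}y_j\},$$

and we call the common value the *time* of $y$. Of two points with different times, the later one is larger in some coordinate from $I$ and smaller in some coordinate from $J$. Hence a subset of $H$ with distinct times is stable.

For $t\in\mathbb N$, let the *cell* $C_t$ consist of those $y\in H$ for which all $y_i$, $i\in I$, and all $-y_j$, $j\in J$, lie in $(4t-1,4t+1)$. Then $C_1\prec C_2\prec\cdots$. Any finite subset of $H$ can be copied into any cell by a map $y_i\mapsto ay_i+c$ $(i\in I)$, $y_j\mapsto ay_j-c$ $(j\in J)$ with $a>0$.

A *hierarchy* on $Y$ is a rooted tree of nonempty subsets with root $Y$, in which the children of each node are subsets $B_1\prec\dots\prec B_K$ of that node, with $K\ge0$. The points of a node that lie in none of its children form its *remainder*. The remainders partition $Y$. A node is *active* if it contains a $\Phi$-supported point of $Y$. We denote the number of active nodes at depth $\ell$ by $A_\ell$.

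**Definition 3.1.** Let $B$ be a node other than the root, $i\in[m]$ and $F\subseteq[m]\setminus\{i\}$. A point $g$ in the remainder of the parent of $B$ is an *$(i,F)$-guard* of $B$ if

(a) $g_l<y_l$ for all $l\ne i$ and all $y\in B$,

(b) $g_l<y_l$ for all $l\in F$ and all $y$ in siblings of $B$,

(c) $g_i<y_i$ for all $y$ in siblings that lie above $B$ in coordinate $i$.

**Lemma 3.2.** *Let $B$ have an $(i,F)$-guard, and let $y\in B$ be $\Phi$-supported with weight $w$. Then $w_i>0$. If $y^+$ lies in a sibling above $B$ in coordinate $i$, and $y^-$ lies in a sibling below $B$ in all coordinates from $F$, then*

$$w_i\,\Delta_i(y,y^+)\ge\sum_{l\in F}w_l\,\Delta_l(y,y^-).$$

*Proof.* The guard satisfies $\sum_lw_l(\varphi_l(g_l)-\varphi_l(y_l))\ge0$. By (a), this is impossible if $w_i=0$. The $i$-th term is at most $w_i\Delta_i(y,y^+)$ by (c). The terms with $l\in F$ are at most $-w_l\Delta_l(y,y^-)$ by (b), and the other terms are nonpositive by (a). ∎

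To obtain exactly $N$ points we use *pruning*: delete a point from a childless node, and delete the node if it becomes empty. All surviving nodes keep their guards, and no remainder grows.

### 3.2 Three Objectives

Let $m\in\{3,4\}$ and $I=\{1,2\}$. The case $m=4$ is needed in the next subsection.

**Definition 3.3.** For integers $k\ge5$ and $d\ge0$, a *$(k,d)$-tower* is a set with a hierarchy of depth at most $d$ in which every node other than the root has a $(1,\{2\})$-guard and a $(2,\{1\})$-guard, and every remainder at depth $\ell$ has at most $2k^{d-\ell}$ points.

The two guards force the distance from the first child to double in coordinate 1 or 2 across each active child other than the last. With limited precision, this can happen only rarely.

**Lemma 3.4.** *The number of $\Phi$-supported points of a $(k,d)$-tower is at most*

$$T(k,d):=2(d+1)\,k^d\,2^{10b/k}.$$

*Proof.* For a node $B$, let $\delta_i(B):=\max\{1,\max_{y,y'\in B}\Delta_i(y,y')\}$ and $V(B):=\delta_1(B)\delta_2(B)$. Suppose that $B$ has children $B_1\prec\dots\prec B_K$, and put

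$$p_i(t):=\min_{y\in B_t}\varphi_i(y_i)-\min_{y\in B_1}\varphi_i(y_i),\qquad i=1,2.$$

For $t<K$ we have $\delta_i(B_t)\le p_i(t+1)\le\delta_i(B)$.

Let $B_t$ with $1<t<K$ contain a $\Phi$-supported point with weight $w$. Apply Lemma 3.2 with points $y^+\in B_{t+1}$ and $y^-\in B_1$ attaining the relevant minima. This gives $w_1,w_2>0$ and

$$w_1(p_1(t+1)-p_1(t))\ge w_2p_2(t),\qquad w_2(p_2(t+1)-p_2(t))\ge w_1p_1(t).$$

Adding these shows that $p_i(t+1)\ge2p_i(t)$ for some $i\in\{1,2\}$. The same holds trivially for $t=1<K$.

For fixed $i$, let $t_1>t_2>\cdots$ be the indices below $K$ with this doubling property. Then $p_i(t_{\nu+1}+1)\le p_i(t_\nu)\le p_i(t_\nu+1)/2$, and hence $V(B_{t_\nu})\le2^{1-\nu}V(B)$. Set $\theta:=5/k\le1$. Counting $B_K$ separately and using $1-2^{-\theta}\ge\theta/2$, we obtain

$$\sum_{B_t\text{ active}}V(B_t)^\theta\le\Big(1+\frac2{1-2^{-\theta}}\Big)V(B)^\theta\le k\,V(B)^\theta.$$

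Since $1\le V\le2^{2b}$, induction yields $A_\ell\le k^\ell2^{10b/k}$. Multiplying by $2k^{d-\ell}$ and summing over $\ell$ proves the claim. ∎

The next lemma builds a tower around prescribed points. For $z\in\mathbb R^2$, let $\tau(z):=\max\{z_1,z_2\}$.

**Lemma 3.5.** *Let $E$ be an open interval and $1\le K\le k^{d(d+1)/2}$. Let $z^1,\dots,z^K\in E^2$ be such that both entries of $z^{t+1}$ exceed $\tau(z^t)$. Then these points lie in a finite set $Z\subseteq E^2$ on which $\tau$ is injective, such that*

$$\{(z,-\tau(z))\mid z\in Z\}\qquad\text{and}\qquad\{(z,-\tau(z),-\tau(z)-c)\mid z\in Z\},\quad c\ge0,$$

*are $(k,d)$-towers in $H$. The times of the added points can avoid any given finite set.*

*Proof.* For $d=0$, the single given point suffices. For $d\ge1$, split the points into at most $k^d$ consecutive groups of size at most $k^{d(d-1)/2}$. Enclose the entries of each group in a bounded open interval, so that the closures of these intervals are disjoint and lie in $E$. By induction, extend each group to a $(k,d-1)$-tower within its interval. These towers are the children of the root.

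Choose $a\in E$ below all the intervals. For each child, add points $(u,a)$ and $(a,u')$, where $u\ne u'$ lie in $E$, above the interval of this child and below the next one, and avoid the given finite set. They provide the two guards. ∎

Starting from $z^t=(t,t)$ and pruning gives the following bound.

**Proposition 3.6.** *If $k\ge5$ and $N\le k^{d(d+1)/2}$, then $s_3(N,b)\le T(k,d)$.*

### 3.3 Four Objectives

Now let $I=\{1,2\}$ and $J=\{3,4\}$. The additional guards available here make the ratio $w_1w_2/(w_3w_4)$ monotone along each level of the hierarchy, and any four active siblings force it to drop by a constant factor. Few of the guards themselves are supported, because we hide them in towers.

**Proposition 3.7.** *Let $k\ge5$, $d\ge1$, $K=k^{d(d+1)/2}$ and $N\le K^D$ for an integer $D$. Then*

$$s_4(N,b)\le18(b+1)\,3^D\,T(k,d).$$

*Proof.* Start with $Y_0=\{0\}$. To construct $Y_{\ell+1}$, place a copy $B_t$ of $Y_\ell$ in $C_t$ for each $t\in[K]$. These copies are the children of the root. We give each of them an $(i,\{j\})$-guard for all twelve pairs $i\ne j$, using a different $\varepsilon\in(0,1)$ for each pair. For $j=4$, let

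$$z^t:=\begin{cases}(4t+1+\varepsilon,\ 4t-1),&i=1,\\(4t-1,\ 4t+1+\varepsilon),&i=2,\\(4t-1-\varepsilon,\ 4t-1-\varepsilon),&i=3.\end{cases}$$

Then $(z^t,-\tau(z^t),-\tau(z^t)-4K-1)$ is an $(i,\{4\})$-guard of $B_t$. By Lemma 3.5, these $K$ guards lie in a $(k,d)$-tower, which we add to the remainder of the root.

For $j=3$, exchange the last two coordinates. For $j\in I$, use the symmetry $y\mapsto(y_3+c,y_4+c,y_1-c,y_2-c)$ with $c=4K+4$, which preserves $H$ and reverses the order of $C_1,\dots,C_K$. All times can be kept distinct.

Each remainder of $Y_D$ is a disjoint union of at most twelve towers, each up to a permutation of the coordinates. Prune $Y_D$ to $N$ points, always by pruning one of the towers in a childless node. By Lemma 3.4, each remainder then contains at most $12\,T(k,d)$ points that are $\Phi$-supported.

It remains to count the active nodes. Write $\Pi_I=\Delta_1\Delta_2$ and $\Pi_J=\Delta_3\Delta_4$. Choose $\Phi$-supported points $y^1\prec\dots\prec y^A$, one from each active node at depth $\ell+1$. Their weights $w^\nu$ are positive by Lemma 3.2. Put

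$$\rho_\nu:=\frac{w_1^\nu w_2^\nu}{w_3^\nu w_4^\nu},\qquad\kappa_\nu:=\frac{\Pi_J(y^\nu,y^{\nu+1})}{\Pi_I(y^\nu,y^{\nu+1})}\in[2^{-2b},2^{2b}].$$

The points $y^\nu$ and $y^{\nu+1}$ lie in different children of some node. With $\Delta$ evaluated at this pair, Lemma 3.2 gives

$$w_i^\nu\Delta_i\ge w_j^\nu\Delta_j\quad\text{and}\quad w_j^{\nu+1}\Delta_j\ge w_i^{\nu+1}\Delta_i\qquad(i\in I,\ j\in J).$$

Thus $\rho_\nu\ge\kappa_\nu\ge\rho_{\nu+1}$, and $(\kappa_\nu)$ is nonincreasing.

Suppose that four consecutive points, say $y^1,\dots,y^4$, lie in the same node at depth $\ell$. Multiply the inequalities for the $(1,\{2\})$- and $(2,\{1\})$-guards, first at $y^2$ and then at $y^3$. This yields

$$\Pi_I(y^2,y^3)\ge\Pi_I(y^1,y^2),\qquad\Pi_I(y^3,y^4)\ge\Pi_I(y^1,y^3).$$

Since $\Delta_i(y^1,y^3)=\Delta_i(y^1,y^2)+\Delta_i(y^2,y^3)$, the AM–GM inequality gives

$$\Pi_I(y^3,y^4)\ge4\sqrt{\Pi_I(y^1,y^2)\,\Pi_I(y^2,y^3)}\ge4\,\Pi_I(y^1,y^2).$$

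Symmetrically, $\Pi_J(y^1,y^2)\ge4\,\Pi_J(y^3,y^4)$.

Hence $\kappa_{\nu+2}\le\kappa_\nu/16$ whenever such a quadruple starts at $\nu$. The nonnegative numbers $\log(\kappa_\nu/\kappa_{\nu+2})$ sum to at most $8b$, so there are at most $2b$ such indices. Each active node at depth $\ell$ accounts for at most three other indices. Therefore $A_{\ell+1}\le3A_\ell+2b$, which gives $A_\ell\le3^\ell(b+1)$. Summing $12\,T(k,d)A_\ell$ over $\ell\le D$ finishes the proof. ∎

### 3.4 Five or More Objectives

With a fifth coordinate, two active siblings already force a drop by a constant factor.

**Proposition 3.8.** *For $m\ge5$ and every $N$, there is a stable set $Y\subseteq\mathbb R^m$ with $N$ points such that $s(Y,b)\le24(b+1)(\log N+2)$ for all $b\ge\log N$.*

*Proof.* Let $I=\{1,2,3\}$. Starting from one point, repeat the following step $\lceil\log N\rceil$ times. Place copies of the current set in $C_1$ and $C_2$ as children. For $t\in\{1,2\}$ and $i\in I$, add the points

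$$(u\,e^i,\,-10,\,-u,\dots,-u)\qquad\text{and}\qquad(u'e^i,\,-u',\,-10,\dots,-10).$$

Here $e^i$ is the $i$-th unit vector of $\mathbb R^3$, and the times $u\in(4t+1,4t+2)$ and $u'\in(4t-2,4t-1)$ are all chosen distinct. These points lie in $H$. They are an $(i,\{4\})$-guard and a $(4,I\setminus\{i\})$-guard of the child in $C_t$, respectively. Finally, prune to $N$ points.

Choose $\Phi$-supported points $y^1\prec\dots\prec y^A$, one from each active node at a fixed positive depth. The first four entries of their weights $w^\nu$ are positive. With $\Delta$ evaluated at $(y^\nu,y^{\nu+1})$, Lemma 3.2 gives

$$w_i^\nu\Delta_i\ge w_4^\nu\Delta_4,\qquad w_4^{\nu+1}\Delta_4\ge\sum_{l\in I\setminus\{i\}}w_l^{\nu+1}\Delta_l\qquad(i\in I).$$

Put $\rho_\nu:=w_1^\nu w_2^\nu w_3^\nu/(w_4^\nu)^3$ and $\kappa_\nu:=\Delta_4^3/(\Delta_1\Delta_2\Delta_3)$. Applying AM–GM to the sums and multiplying over $i$ shows $\rho_\nu\ge\kappa_\nu\ge8\rho_{\nu+1}$. Thus $\kappa_{\nu+1}\le\kappa_\nu/8$. Since $2^{-3b}\le\kappa_\nu\le2^{3b}$, we obtain $A\le2b+2$. There are at most $\log N+2$ levels, and each remainder has at most twelve points. ∎

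**Remark 3.9.** The instances above also occur under the assumptions of [8, Theorem 4.8], which guarantees supportedness for large powers. Write $Y=\{y^1,\dots,y^N\}\subseteq[N]^m$. Let $\chi\ge0$ be smooth, equal to $1$ on $[-\frac14,\frac14]$ and zero outside $(-\frac12,\frac12)$. On $X=[1,N]$, define

$$f(x):=\sum_j\chi(x-j)\,y^j+4N\sin^2(\pi x)\,e.$$

Then $f(x)=y^j+4N\sin^2(\pi x)e$ for $|x-j|\le\frac14$, and $f(x)\geqq2Ne$ elsewhere. The efficient points are therefore the integers in $X$, and they are strictly efficient. They are properly efficient because $Y$ is finite and $f(X)\subseteq Y+\mathbb R^m_\geqq$. The second order condition holds because all $f_i''$ are positive at these points.

### 3.5 Supportedness Respecting Transformations

For convex components, two objectives suffice for a bound that is linear in $b$. We adapt the binary digit construction of De Carufel et al. [3, Lemma 4]. For $t=\sum_j\varepsilon_j2^j\in\{0,\dots,N-1\}$ with $\varepsilon_j\in\{0,1\}$, let

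$$y_1(t):=\sum_j\varepsilon_j4^j,\qquad y_2(t):=\dots:=y_m(t):=-\sum_j\varepsilon_j16^j.$$

Passing to ranks renders all these points supported, with precision $\log N$.

**Theorem 3.10.** *Let $m,N\ge2$. A CMT with convex components and precision $b$ on this set renders at most $O(mb)$ of its points supported.*

*Proof.* Order the $\Phi$-supported points $y^1,\dots,y^A$ by $t$, and let $\lambda_\nu:=(y_2^\nu-y_2^{\nu+1})/(y_1^{\nu+1}-y_1^\nu)$. Let $j$ be the highest digit in which the two parameters differ. The numerator lies between $\frac{14}{15}16^j$ and $\frac{16}{15}16^j$, and the denominator between $\frac234^j$ and $\frac434^j$. Thus $0.7\le4^{-j}\lambda_\nu\le1.6$. Digit $j$ changes from $0$ to $1$, so consecutive pairs have different $j$. Hence $|\log\lambda_\nu-\log\lambda_{\nu-1}|>\frac12$.

Let $r_i(\nu)\in[N^{-4},2^b]$ be the difference quotient of $\varphi_i$ between $y_i^\nu$ and $y_i^{\nu+1}$. By convexity, $r_1$ is nondecreasing in $\nu$ and the other $r_i$ are nonincreasing. So $G_\nu:=r_1(\nu)/\prod_{i\ge2}r_i(\nu)$ is nondecreasing. For $1<\nu<A$, the weight $w$ of $y^\nu$ satisfies

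$$w_1r_1(\nu-1)\le\lambda_{\nu-1}\sum_{i\ge2}w_ir_i(\nu-1),\qquad w_1r_1(\nu)\ge\lambda_\nu\sum_{i\ge2}w_ir_i(\nu).$$

As $w\ne0$, both $w_1$ and the sums are positive. The quotient of the two sums is at most $\prod_{i\ge2}r_i(\nu-1)/r_i(\nu)$, so $\lambda_\nu/\lambda_{\nu-1}\le G_\nu/G_{\nu-1}$.

The increases of $\log\lambda_\nu$ therefore sum to at most $m(b+4\log N)$. Since $N^{-2}\le\lambda_\nu\le N^4$, the decreases sum to at most $6\log N$ more. This gives $A=O(m(b+\log N))$, and (2.1) implies $2^b\ge N-1$. ∎

## 4 Construction of Transformations

In this section, $Y$ is a stable subset of $[N]^m$. The constructions rest on a dichotomy. Either $Y$ contains a large instance with one objective fewer, or it contains several large parts that can be transformed independently.

### 4.1 Sections and Blocks

**Definition 4.1.** A set $S\subseteq Y$ is an *$R$-face* of $Y$ if

(a) $S$ is the set of minimizers of $\sum_i\varphi_i(y_i)$ over $Y$ for some strictly increasing functions $\varphi_i:[N]\to[R]$, and

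(b) each $s\in S$ has a *private coordinate*, that is, an index $i$ with $s_i\ne s_i'$ for all other $s'\in S$.

For $m=2$, the whole set $Y$ is a $2N^2$-face. To see this, map each occurring coordinate to $N$ times its rank and interpolate.

For $i\in[m]$ and a level $h$, consider the points of $Y$ with $y_i\le h$ and project them by deleting coordinate $i$. The projection is injective, since $Y$ is stable. The points whose projections are nondominated form the *section* at $(i,h)$. It contains all $y\in Y$ with $y_i=h$.

**Lemma 4.2.** *If the projection of a section has an $R$-face with $n$ points, then $Y$ has a $2m^2NR$-face with $n$ points.*

*Proof.* Assume $i=m$. Let $\psi_1,\dots,\psi_{m-1}$ define the given face, let $\mu$ be the minimal value of their sum, and let $S\subseteq Y$ be the preimage of the face.

For $j<m$, start from $\varphi_j:=mN\psi_j$. For each $s\in S$, choose one private coordinate $j<m$ and lower the single value $\varphi_j(s_j)$ by $s_m$. No value is lowered twice, so the $\varphi_j$ remain positive and strictly increasing. Put $\varphi_m(v):=v$ for $v\le h$ and $\varphi_m(v):=v+m^2NR$ otherwise.

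On $S$, the sum $\sum_j\varphi_j(y_j)$ equals $mN\mu$. Any other $y$ with $y_m\le h$ has $\psi$-sum at least $\mu+1$, and hence $\varphi$-sum at least $mN(\mu+1)-(m-1)N>mN\mu$. If $y_m>h$, the $\varphi$-sum exceeds $m^2NR>mN\mu$. ∎

Let $u(B)$ denote the component-wise maximum of a nonempty set $B\subseteq Y$. We call $B$ a *block* if it contains every $y\in Y$ with $y\leqq u(B)$. Two blocks are *separated* if, in each coordinate, the intervals they span are disjoint.

The next proof uses the fact, known from Dächert and Klamroth [2], that search regions in three dimensions have linear complexity. We include the short argument.

**Lemma 4.3.** *Let $q,W\in\mathbb N$. Put $U:=37qW$ if $m=3$ and $U:=(33qW)^4$ if $m=4$. If $n:=|Y|\ge4U$ and all sections have at most $W$ points, then $Y$ has $q$ pairwise separated blocks with at least $n/(4U)$ points each.*

*Proof.* For each $i$, sort $Y$ by coordinate $i$ and make a cut at the level of every $\lceil n/(2mq)\rceil$-th point. There are at most $2mq$ cuts per coordinate, and each of the open slabs they define contains fewer than $n/(2mq)$ points. Let $P$ be the union of the sections at all cuts. Then $|P|\le2m^2qW\le n/4$.

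We claim that $\mathbb R^m\setminus(P+\mathbb R^m_\geqq)$, which contains $Y\setminus P$, is a union of at most $U$ orthants $\{v\mid v<u\}$, where infinite entries of $u$ are allowed. A point $v$ of this region is covered by taking as $u_i$ the smallest $i$-th coordinate in $P$ that exceeds $v_i$, or $\infty$. This uses at most $(|P|+1)^m$ orthants and settles $m=4$.

For $m=3$, insert the points of $P$ in order of their third coordinate. Maintain, as a union of open quadrants, the part of the $(v_1,v_2)$-plane that is not $\geqq$ any inserted projection. An insertion replaces the quadrants containing the new projection by at most two quadrants. So at most $2|P|+1\le U$ quadrants ever occur. Take the product of each with $(-\infty,p_3)$, where $p$ is the point that removes it, or with $\mathbb R$ if it survives. These orthants prove the claim.

The nonempty intersections $B$ of the orthants with $Y$ are blocks disjoint from $P$. Each lies in a single open slab in every coordinate. Indeed, suppose that $y\in B$ and $y_i\le h\le u_i(B)$ for a cut $(i,h)$. The section at $(i,h)$ contains a point $p$ with $p_i\le h$ and $p_l\le y_l$ for all $l\ne i$. Then $p\leqq u(B)$, so $p\in B$, a contradiction.

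Blocks with fewer than $n/(4U)$ points cover at most $n/4$ points, so the large blocks cover at least $n/2$. Choose large blocks one at a time. As long as fewer than $q$ have been chosen, their slabs contain fewer than $n/2$ points. Some large block therefore has a point outside all these slabs, and it is separated from the chosen blocks. ∎

### 4.2 Three Objectives

We use the relation $\prec$ with $I=\{1,2\}$ and $J=\{3\}$.

**Lemma 4.4.** *Let $B_1\prec\dots\prec B_k$ be blocks of $Y\subseteq[N]^3$, and let $S_t$ be an $R$-face of $B_t$. Then $S_1\cup\dots\cup S_k$ is a $2^{k+4}R$-face of $Y$.*

*Proof.* Let the functions $\psi^t_i$ define $S_t$, with minimal sum $\mu_t\in[3,3R]$. Set $\psi^0:=\psi^{k+1}:=\psi^1$ and $\mu_0:=\mu_1$. For $i=1,2$, let $a_i(v)$ be the smallest $t$ with $v\le u_i(B_t)$, or $k+1$ if there is none. Let $a_3(v)$ be the largest $t$ with $v\le u_3(B_t)$, or $0$ if there is none. Define

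$$\varphi_i(v):=2R\cdot2^{a_i(v)}+\psi_i^{a_i(v)}(v),\qquad i=1,2,$$

$$\varphi_3(v):=2R\big(2^{k+2}-2^{a_3(v)+1}\big)+\psi_3^{a_3(v)}(v)-\mu_{a_3(v)}.$$

When $a_i$ changes, the first term increases by at least $4R$ and the rest changes by less than $4R$. Hence the $\varphi_i$ are strictly increasing, and their values lie in $[2^{k+4}R]$.

For $y\in B_t$, all $a_i(y_i)$ equal $t$, so

$$\sum_i\varphi_i(y_i)-2^{k+3}R=\sum_i\psi_i^t(y_i)-\mu_t.$$

This is nonnegative and vanishes exactly on $S_t$. If $y$ lies in none of the blocks, then $y\leqq u(B_t)$ fails for all $t$, which means $\max\{a_1(y_1),a_2(y_2)\}>a_3(y_3)$. The left-hand side is then at least $4R-3R>0$. Private coordinates stay private because the blocks are separated. ∎

**Proposition 4.5.** *Let $k\ge2$ and $d\ge0$ be integers. Every stable $Y\subseteq[N]^3$ with at least $k^{d(d+25)/2}$ points has a $36N^32^{(k+4)d}$-face with at least $k^d$ points.*

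*Proof.* If some section has at least $k^d$ points, apply Lemma 4.2 to its planar projection. This covers $d=0$.

Otherwise, use Lemma 4.3 with $W=k^d$ and $q=k^4$. Since $4U=148k^{d+4}\le k^{d+12}$, we obtain $k^4$ separated blocks with at least $k^{(d-1)(d+24)/2}$ points each. Order them by the first coordinate. Every sequence of $n^2$ distinct numbers has a monotone subsequence of length $n$ (Erdős and Szekeres [4]). Using this twice gives $k$ blocks that are monotone in all three coordinates.

By stability, the three directions do not all agree. After permuting the coordinates and possibly reversing the order, we thus have $B_1\prec\dots\prec B_k$. Apply the induction hypothesis to each block, and then Lemma 4.4. ∎

### 4.3 Four Objectives

Here we combine two blocks at a time and let the weights vary slightly. Consider functions $\varphi_i:[N]\to[0,R]$ with $\varphi_i(v+1)-\varphi_i(v)\ge1$. Let $\sigma(Y,R,Q)$ be the largest number of points of $Y\subseteq[N]^4$ that one such $\Phi$ renders supported with weights in $[1,Q]^4$.

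**Lemma 4.6.** *Let $B,B'$ be separated blocks of $Y$, $R\ge N$ and $1<Q\le2^{1/3}$. Then*

$$\sigma\Big(Y,\frac{146R}{Q-1},Q^3\Big)\ge\sigma(B,R,Q)+\sigma(B',R,Q).$$

*Proof.* Choose $I,J$ such that $B\prec B'$. Both are nonempty by stability. With $u=u(B)$ and $u'=u(B')$, define for $i\in I$ and $j\in J$

$$\gamma_i(v):=\begin{cases}0,&v\le u_i,\\|J|,&u_i<v\le u_i',\\9,&v>u_i',\end{cases}\qquad\gamma_j(v):=\begin{cases}0,&v\le u_j',\\|I|,&u_j'<v\le u_j,\\9,&v>u_j.\end{cases}$$

The map $\gamma$ is constant on each of the two blocks, with $e^\top\gamma=|I||J|$.

Take optimal transformations for $B$ and $B'$. For $B$, multiply the components in $J$ and the weights in $I$ by $Q^2$. The counted points stay supported in $B$, now with weights $w_i\in[Q^2,Q^3]$ for $i\in I$ and $w_j\in[1,Q]$ for $j\in J$. Do the same for $B'$ with $I$ and $J$ exchanged.

In each coordinate $l$, let $\psi_l$ equal the rescaled function of the lower block where $\gamma_l=0$, and that of the upper block elsewhere. Then $0\le\psi_l\le2R$, and

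$$\varphi_l:=\frac{16R}{Q-1}\,\gamma_l+\psi_l$$

has increments at least $1$ and the required range.

Let $y\in B$ be a counted point with modified weight $w$. It still minimizes $w^\top\Phi$ on $B$. Since $0\le w^\top\psi\le16R$, it suffices to show

$$w^\top(\gamma(y')-\gamma(y))\ge Q-1\qquad\text{for all }y'\in Y\setminus B.\tag{4.1}$$

If $\gamma(y')$ has an entry $9$, this follows from $w^\top\gamma(y)\le8$. Otherwise, $y'\notin B$ implies $\gamma_i(y_i')=|J|$ for some $i\in I$. Moreover, either $y'\in B'$, or $\gamma_j(y_j')=|I|$ for some $j\in J$. In both cases $e^\top\gamma(y')\ge e^\top\gamma(y)$, because $|I|+|J|=4\ge|I||J|$. The $J$-entries of $\gamma(y')-\gamma(y)$ are nonpositive, so the left-hand side of (4.1) is at least

$$Q\,e^\top(\gamma(y')-\gamma(y))+(Q^2-Q)\sum_{i\in I}\gamma_i(y_i')\ge Q-1.$$

The argument for $B'$ is symmetric. ∎

The inequality $|I|+|J|\ge|I||J|$ first fails for the split $3+2$, which is the one used in Proposition 3.8 for $m=5$.

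**Proposition 4.7.** *Let $k\ge2$, $d\ge1$ and $D\ge0$ be integers, $W:=k^{d(d+25)/2}$ and $M:=4(66W)^4$. If $Y\subseteq[N]^4$ is stable and $|Y|\ge M^D$, then*

$$\sigma\big(Y,\,1152N^4\,2^{(k+4)d}\,3^{(D+6)D},\,2\big)\ge\min\{2^D,k^d\}.$$

*Proof.* Put $R_\ell:=1152N^42^{(k+4)d}3^{(D+6)\ell}$ and $Q_\ell:=2^{3^{\ell-D}}$. We show for $\ell=0,\dots,D$ that $|Y|\ge M^\ell$ implies $\sigma(Y,R_\ell,Q_\ell)\ge\min\{2^\ell,k^d\}$. For $\ell=0$, the identity suffices.

Let $\ell\ge1$. If some section has at least $W$ points, Proposition 4.5 and Lemma 4.2 give an $R_0$-face with at least $k^d$ points. These are supported with weight $e$. Otherwise, Lemma 4.3 gives two separated blocks with at least $M^{\ell-1}$ points each. Since $Q_{\ell-1}-1\ge3^{-D}/2$, we have $146/(Q_{\ell-1}-1)\le3^{D+6}$. The induction hypothesis and Lemma 4.6 complete the step. ∎

### 4.4 Proof of Theorem 2.2

*Part (a).* Replacing the coordinates by ranks gives the collinear points $(t,N+1-t)$.

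*Part (d).* The upper bound is Proposition 3.8. The lower bound is the usual argument with exponentials, and it holds for all $m\ge2$. Select $n:=\lceil b/(2\log(2m))\rceil\le N$ points of $Y\subseteq[N]^m$. Let $c_i(v)$ count the selected points $s$ with $s_i<v$, and put $\varphi_i(v):=N(2m)^{c_i(v)}+v$. These values are at most $2N(2m)^n\le2^b$ for large $N$.

For a selected point $s$, the weights $w_i:=N^{-1}(2m)^{-c_i(s_i)}$ give $w^\top\Phi(s)\le2m$. Every other $y\in Y$ has $y_i>s_i$ for some $i$, and thus $w^\top\Phi(y)>2m$.

*Part (b).* Let $\beta:=b/\sqrt{\ln N}$, which tends to infinity with $N$. For the upper bound, use Proposition 3.6 with $k=\lceil\beta\rceil$ and $d=\lceil\sqrt{2\ln N/\ln k}\,\rceil$. It gives

$$\ln s_3(N,b)\le\sqrt{2\ln N\ln k}+O(\sqrt{\ln N}+\ln k).$$

For the lower bound, take $k=\lfloor\beta/11\rfloor$ and $d=\max\{0,\lfloor\sqrt{2\ln N/\ln k}\rfloor-13\}$. Then $k^{d(d+25)/2}\le N$. Moreover, $(k+4)d\le3k\sqrt{2\ln N/\ln2}\le b/2$ and $\log(36N^3)\le b/2$. Proposition 4.5 therefore provides a transformation of precision $b$ and gives

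$$\ln s_3(N,b)\ge\sqrt{2\ln N\ln k}-14\ln k.$$

In both cases $\ln k=\ln\beta+O(1)$, and (b) follows.

*Part (c).* Let $L:=(\log N\log b)^{1/3}$ and $d:=\lceil L/\log b\rceil$, and note that $\log N=L^3/\log b$.

For the upper bound, take $k=\lceil b\rceil$ in Proposition 3.7. Then $\log K\ge L^2/(2\log b)$, so $D=\lceil2L\rceil$ is admissible. Together with $\log T(k,d)=O(L+\log b)$, this gives the claim.

If $L\le\log b$, the lower bound follows from the argument for (d). Otherwise, take $k=\lfloor\sqrt b\rfloor$ in Proposition 4.7. Then $d\log k=\Theta(L)$ and $\log M=O(L^2/\log b)$. So $D=\lfloor cL\rfloor$ is admissible for a small absolute constant $c>0$. Since $L\le(b\log b)^{1/3}$, the precision used is at most

$$4\log N+O(\sqrt b\,L+L^2)\le b/2+o(b).$$

Hence $\log s_4(N,b)\ge\min\{D,d\log k\}=\Omega(L)$. ∎

**Remark 4.8.** At the cost of a constant factor in $b$, the lower bounds can be attained with integer values and unique minimizers. Normalize the values to lie in $[1,2^b+1]$, keeping (2.1). All weights used for the lower bounds can be scaled into $[1,2^b]^m$. If $y$ is supported with such a weight $w$, put $\tilde w_i:=w_i/\varphi_i(y_i)$. For $y'\ne y$,

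$$\sum_i\tilde w_i\big(\varphi_i(y_i')^2-\varphi_i(y_i)^2\big)=2w^\top(\Phi(y')-\Phi(y))+\sum_i\tilde w_i\Delta_i(y,y')^2\ge2^{-b-1}.$$

Thus $y$ is the unique minimizer for the weight $\tilde w$ and the components $\lfloor m2^{2b+2}\varphi_i^2\rfloor$.

## 5 Conclusion

For three or more objectives, no choice of component-wise transformation with polynomially bounded values can guarantee more than $N^{o(1)}$ supported points. The guarantee deteriorates from three to four and again from four to five objectives. The convexity that Neussel and Stein showed to be necessary for $C^1$-SRTs has a cost of its own: for two objectives and polynomially bounded values, it can reduce the number of supported points from $N$ to $O(\log N)$.

Our notion of precision measures dynamic range, as it matters for integer or fixed-point data. The bounds do not exclude working with very large numbers in a compressed form, for instance through their logarithms. The transformations of Section 4 are built from the nondominated set, so they show how tight the upper bounds are but do not provide a method for finding that set. The leading constant for four objectives and the factor $\log N$ between the bounds in Theorem 2.2(d) remain open.
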